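\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\col}{col}

\title{Locally Private Testing of Latent Class Models:\\
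A Hierarchy of Rounds from Three Classes On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $[k]\times[k]$ follows the latent class model with $r$ classes if it is a mixture of $r$ product distributions. We study how many users are needed to test this model against $\gamma$-far alternatives under $\eps$-local differential privacy, for $\eps\le1$. The case $r=1$ is independence testing, where order $k^2$ users are known to suffice in one round with public coins, and order $k^3$ are needed without them.

We show that the rate $k^2$ persists for $r=2$, and that the picture changes at $r=3$. For every fixed $r\ge3$ and every fixed number $T$ of rounds, the sample complexity at distance $\gamma=1/\log^2k$ is $k^{2+1/T}/\eps^2$, up to polylogarithmic factors. For small constant $\gamma$, the exponent of $k$ lies between $2+(1-O_r(\sqrt\gamma))/T$ and $2+1/T$. Thus, as $\gamma\to0$, public coins no longer improve the exponent, while every additional round does. The lower bound holds even if users can be contacted repeatedly. The upper bound holds for every class of tables of bounded rank. We also show that, for fixed $r\ge3$ and $T$, learning the model to small constant error has sample complexity $k^{2+1/T}/\eps^2$ up to one logarithmic factor.
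\end{abstract}

\section{Introduction}

Under local differential privacy (LDP) \cite{KLNRS,DJW}, users randomize their own data and a curator sees only the reports. Acharya, Canonne, Freitag, and Tyagi \cite{ACFT} discovered that such a curator can test a hypothesis far more cheaply than she can learn the distribution. In their mechanism \textsc{Raptor}, each user privately reports whether her value lies in a public random set. It tests independence on $[k]\times[k]$ with $O(k^2/(\gamma^2\eps^2))$ users, whereas learning the table takes order $k^4$. Later work showed that order $k^3$ users are needed without public coins \cite{ACFST}, and that for uniformity testing sequential interaction gives no further gain \cite{AJM,BB,ACLST}.

These results suggest that one round of shared random questions may be all that a private test needs. We examine this suggestion on the classical model that comes next after independence. In the \emph{latent class model} \cite{Goodman}, the two coordinates are independent given a hidden variable with $r$ values:
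\[
\cL_r=\Big\{\sum_{z=1}^r\pi_z\,\alpha_z\otimes\beta_z\;:\;\pi\in\Delta([r]),\ \alpha_z,\beta_z\in\Delta([k])\Big\}.
\]
\begin{quote}\it
How many users, and how many rounds of communication with them, does an untrusted curator need in order to decide whether $r$ hidden classes explain the data?
\end{quote}
For $r\le2$, one round achieves the best dependence on $k$. For $r\ge3$ and small enough $\gamma$, we find a polynomial tradeoff between users and rounds, and we determine its limiting exponent for every number of rounds.

\subsection{Algorithms and results}

Throughout, $\eps\in(0,1]$ and $1\le r\le k$. The lower bounds require $\gamma\le\gamma_0(r)$ and $k\ge k_0(r)$, for positive constants depending only on $r$.

We begin with two classes. Here an extension of \textsc{Raptor} that checks the rank of a small random sketch is enough.

\begin{result}[Two classes; Corollary~\ref{cor:two} and Theorem~\ref{thm:basic}]
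The model $\cL_2$ can be tested in one round, with public coins, using $O(k^2/(\gamma^4\eps^2))$ users. For every $r$, testing $\cL_r$ requires $\Omega_r(k^2/(\gamma^2\eps^2))$ users, with any number of rounds.
\end{result}

With three classes, rank no longer decides membership. Our test then uses the answers from each round to choose the questions for the next, in a private version of subspace iteration. The following is our main result.

\begin{result}[Three or more classes; Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{res:main}
Every class of distributions on $[k]\times[k]$ whose tables have rank at most $r$, and in particular $\cL_r$, can be tested in $T$ rounds using
\[
\Big(\frac{2rT}{\gamma}\Big)^{O(T)}\cdot\frac{k^{2+1/T}\log k}{\eps^2}
\]
users, each of whom speaks once. For $r\ge3$, every $T$-round test of $\cL_r$ requires
\[
\Omega_r\bigg(\frac{k^2}{\eps^2}\cdot\Big(\frac{k^{1-O_r(\sqrt\gamma)}}{\log k}\Big)^{1/T}\bigg)
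\]
users, even with public coins and even if every user speaks in every round.
\end{result}

For fixed $r$ and $T$, the bounds agree up to polylogarithmic factors at $\gamma=1/\log^2k$. For every $r\ge3$ and $T$, there is also a constant $\gamma>0$ at which $T+1$ rounds need polynomially fewer users than $T$ rounds. With $T=\lceil\sqrt{\log k}\rceil$ and fixed $r,\gamma$, the cost falls to $k^{2+o(1)}/\eps^2$, which is nearly that of independence testing.

At $T=1$, the lower bound is almost met by a mechanism that ignores the hypothesis and uses no shared randomness.

\begin{result}[Private coins; Theorem~\ref{thm:private}]
Every class of distributions whose tables have rank at most $r$ can be tested by a symmetric one-round private-coin mechanism using $O(rk^3/(\gamma^2\eps^2))$ users.
\end{result}

The same tradeoff governs learning, where it is tight already at constant accuracy.

\begin{result}[Learning; Theorems~\ref{thm:learn} and~\ref{thm:learnlower}]
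Fix $r\ge3$, $T\ge1$, and $\gamma\le\gamma_0(r)$. As $k\to\infty$, learning a member of $\cL_r$ to total variation error $\gamma$ in $T$ rounds takes $O(k^{2+1/T}\log k/\eps^2)$ and $\Omega(k^{2+1/T}/\eps^2)$ users.
\end{result}

\begin{table}[ht]\centering
\begin{tabular}{|l|c|c|c|}\hline
 & One round, private coins & One round, public coins & $T$ rounds\\\hline
$r=1$ & $3$ \ \cite{ACFST} & $2$ \ \cite{ACFT} & $2$\\\hline
$r=2$ & at most $3$ & $2$ & $2$\\\hline
$r\ge3$ & $3$ & $3$ & $2+1/T$\\\hline
\end{tabular}
\caption{The exponent $\sup_{\gamma>0}\limsup_{k\to\infty}\log n^*/\log k$, where $n^*$ is the sample complexity of testing $\cL_r$, and $r,T,\eps$ are fixed.}
\end{table}

\subsection{Proof techniques}

With $n$ users, the curator can multiply the table $p$ by a vector $f\in[-1,1]^k$, with noise about $1/(\eps\sqrt n)$ in each coordinate. Write $n\eps^2=\lambda k^2$. A random $f$ has correlation about $k^{-1/2}$ with the hidden structure. Each multiplication improves the correlation by a factor $\sqrt\lambda$, so $T$ rounds should succeed once $\lambda^T\approx k$.

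Three obstacles stand between this heuristic and a proof. Privacy charges for the $\ell_\infty$ norm of a query, and the singular vectors of $p$ may be concentrated on a few symbols. There need not be a spectral gap. Finally, no round can be spared for preprocessing or verification, since that would change the exponent. We renormalize with Auerbach bases instead of orthonormal ones, and we keep the initial random vectors in every query space. In the analysis, these vectors cancel exactly the part of the noise that later rounds would amplify. The resulting learner tolerates a small deviation from rank $r$, and a rank test run in the first round rejects larger deviations.

For the lower bound, we build tables of rank $r$ whose membership in $\cL_r$ depends on whether all rows lie on one side of a hyperplane. The positions of the rows are drawn from one of two laws with many matching moments. Distinguishing the laws then requires substantial information about some individual row. The columns are shuffled, so a query is informative about a row only to the extent that the curator already knows the columns, and conversely. We prove that her information grows by a factor of at most $1+O_r(\lambda)$ per round. To use moment matching against an interactive protocol, we stop the protocol when it becomes too informative and extend its likelihood ratio to complex parameters.

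\paragraph{On the range of parameters.}
Our focus is the dependence on $k$ and on the number of rounds. For a fixed constant $\gamma$, a gap of $O_r(\sqrt\gamma)/T$ remains in the testing exponent. We do not claim that the dependence on $r$ or $\gamma$ is optimal, and we make no claims about running time.

\subsection{Related prior work}

Locally private independence testing was introduced in \cite{GR,Sheffet}, and its one-round sample complexity was settled in \cite{ACFT,ACFST}. We know of no earlier locally private test of $\cL_r$, for $r\ge2$, that improves on learning the whole table. Without privacy, low-rank tables are studied in \cite{HKKV,JO}. The facts that nonnegative rank equals rank up to two, and can exceed it at three, are classical \cite{CR}. We need robust versions of both.

Interaction is known to help in the local model for other tasks. There are exponential separations for masked parities \cite{KLNRS}, large-margin learning \cite{DF}, and problems derived from communication complexity \cite{JMR}. Tradeoffs involving rounds arise in hypothesis selection \cite{Gopi}, and a second round helps in estimating quadratic functionals \cite{BRS}. To our knowledge, Result~\ref{res:main} is the first to give matching exponents for every number of rounds in the goodness-of-fit problem of a standard statistical model where interaction helps.

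Several of our tools come from elsewhere. The algorithm is a relative of the noisy power method \cite{HP}, and Auerbach bases appear in bandit problems as barycentric spanners \cite{AK}. The sketching lemma follows \cite{CW,CEMMP}; see \cite{BLWZ} for rank testing from linear measurements. Geometric growth of information underlies lower bounds for adaptive eigenvector computation and matrix sensing \cite{SER,KW}, and a gap between adaptive and nonadaptive exploration occurs in bandit phase retrieval \cite{LH}. We bound adaptively chosen statistics by mutual information as in \cite{RZ}. Moment matching is standard in functional estimation \cite{CL,WY}. Issartel \cite{Issartel} recently developed it for non-interactive LDP mechanisms.

\section{Notation and Preliminaries}

We view a distribution $p$ on $[k]\times[k]$ as a matrix, with marginals $p_1,p_2$. For a matrix $X$, we write $\norm X_1$ for the sum of the absolute entries, $\norm X_F$ and $\norm X_{\rm op}$ for the Frobenius and spectral norms, and $\col(X)$ for the column space. We also set
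\[
\norm X_{\infty\to1}=\max_{\norm w_\infty\le1}\norm{Xw}_1,\qquad
\tail_r(X)=\min_{\operatorname{rank}(X')\le r}\norm{X-X'}_F .
\]
Both quantities are invariant under transposition. A test of a class $\cC$ must accept each $p\in\cC$, and reject each $p$ at total variation distance more than $\gamma\in(0,1)$ from $\cC$, with probability at least $2/3$. A learner must succeed with the same probability. The letters $c,C$ denote positive absolute constants, and $c_r,C_r$ denote positive constants depending only on $r$. Logarithms are natural.

\subsection{Local differential privacy}

Each of $n$ users holds an independent sample from $p$. In each round of a \emph{$T$-round protocol}, the users simultaneously send messages, which may be empty. A message may depend on the sender's sample and private randomness, on the public coins, and on all messages of earlier rounds. The protocol is \emph{$\eps$-LDP} if, for every value of the public coins, changing one sample changes the probability of any set of transcripts by a factor of at most $e^\eps$.

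Our algorithms use only the Laplace mechanism. Let $\phi$ map samples to the unit ball of $\ell_1^d$. To \emph{query} $\phi$, ask $n_0$ new users to send $\phi$ of their sample, with independent Laplace noise of scale $2/\eps$ in each coordinate, and average the reports. This is $\eps$-LDP.

\begin{fact}\label{fact:noise}
Let $\sigma^2=9/(n_0\eps^2)$. The error $\xi$ of a query has mean zero and covariance at most $\sigma^2I$. Moreover, $\Pr[|\xi_i|>s]\le2e^{-cs^2/\sigma^2}$ for $0<s\le1$.
\end{fact}
\begin{proof}
One report has covariance at most $(1+8/\eps^2)I$. The tail bound is Bernstein's inequality for subexponential variables.
\end{proof}

A \emph{scalar query} takes $\phi(x,y)\in[-1,1]$. A \emph{vector query} takes $\phi(x,y)=f(y)e_x$ with $\norm f_\infty\le1$, and estimates $pf$. The \emph{table query} takes $\phi(x,y)=e_xe_y^\top$, and estimates $p$.

\subsection{Auerbach bases and random sketches}

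Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. For a $d$-dimensional subspace $\cY$ of $\ell_1^K$, extending these functionals by the Hahn--Banach theorem gives a projection onto $\cY$ of the form
\begin{equation}\label{eq:auerbach}
Q=\sum_{l=1}^d y_lv_l^\top,\qquad \norm{y_l}_1=1,\quad\norm{v_l}_\infty\le1 .
\end{equation}
Thus $\norm{Qh}_1\le d\norm h_1$. Taking $\cY=\col(X)$ and writing $X=QX$ also gives
\begin{equation}\label{eq:cut}
\norm X_1\le\operatorname{rank}(X)\,\norm X_{\infty\to1}.
\end{equation}

The next lemma is proved in Appendix~\ref{app:sketch}.

\begin{lemma}\label{lem:sketch}
There is an absolute integer $C_0$ with the following property. Let $X$ have $K$ columns, let $U$ consist of its top $R\le K$ right singular vectors, and put $E=X-XUU^\top$. Let $G$ be a uniformly random $K\times m$ sign matrix with $m=C_0R$. With probability at least $0.99$, both of the following hold.
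\begin{enumerate}
\item[(i)] $\tail_R(XG)^2\ge\frac m2\tail_R(X)^2$.
\item[(ii)] For every $h\in\RR^K$ there is $h^\sharp\in\col(G)$ such that
\[
\norm{h^\sharp}_\infty\le2\norm{U^\top h}_2,\qquad
\norm{X(h-h^\sharp)}_2\le\norm{Eh}_2+\norm E_F\norm{U^\top h}_2 .
\]
\end{enumerate}
\end{lemma}

\section{Locally Private Latent Class Testing in One Round}

\subsection{A test based on a general-purpose mechanism}

\begin{theorem}\label{thm:private}
Let $\cC$ be any class of distributions on $[k]\times[k]$ of rank at most $r$. Then $\cC$ can be tested from table queries alone, using $O(rk^3/(\gamma^2\eps^2))$ users.
\end{theorem}
\begin{proof}
Make three table queries with $\sigma=c\gamma/(\sqrt r\,k^{3/2})$, obtaining $\tilde p,\tilde p',\tilde p''$. Let $q$ minimize $\norm{\tilde p-q}_{\rm op}$ over the closure of $\cC$.

By Lata{\l}a's theorem \cite{Latala}, a $k\times k$ matrix with independent centered entries of fourth moment $O(\sigma^4)$ has expected spectral norm $O(\sigma\sqrt k)$. This applies to the averaged Laplace noise. The sampling error has expected Frobenius norm at most $\sigma$. So if $p\in\cC$ and $c$ is small, then with probability $0.9$,
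\[
\norm{p-q}_F\le2\sqrt{2r}\,\norm{\tilde p-p}_{\rm op}\le\gamma/k .
\]
If $p$ is $\gamma$-far from $\cC$, then $\norm{p-q}_F\ge2\gamma/k$. Given $q$, the statistic $\ip{\tilde p'-q}{\tilde p''-q}$ has mean $\norm{p-q}_F^2$ and variance at most $2\sigma^2\norm{p-q}_F^2+k^2\sigma^4$. By Chebyshev's inequality, comparing it with $2\gamma^2/k^2$ separates the two cases with probability $0.9$.
\end{proof}

\subsection{A public-coin test of rank}

\begin{lemma}\label{lem:rank}
For $\delta\in(0,1]$, a one-round public-coin protocol with $O(r^2/(\delta^2\eps^2))$ users distinguishes $\operatorname{rank}(p)\le r$ from $\tail_r(p)\ge\delta$ with probability at least $0.97$.
\end{lemma}
\begin{proof}
Draw independent public $k\times m$ sign matrices $G,H$, where $m=C_0r$. Each entry of $H^\top pG$ is the mean of a scalar query. Estimate all entries with $\sigma=\delta/50$. With probability $0.99$, the error has Frobenius norm at most $m\delta/5$. Accept if $\tail_r$ of the estimate is at most $m\delta/4$.

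If $p$ has rank at most $r$, so does $H^\top pG$. If $\tail_r(p)\ge\delta$, two applications of Lemma~\ref{lem:sketch}(i) give $\tail_r(H^\top pG)\ge m\delta/2$ with probability $0.98$. The claim follows because $\tail_r$ is $1$-Lipschitz in the Frobenius norm.
\end{proof}

For two classes, it is enough to test the rank. The proof of the next lemma is in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:two}
If a distribution $p$ is within $\eta$ in $\norm\cdot_1$ of a real matrix of rank at most two, then it is within $C\sqrt\eta$ of $\cL_2$.
\end{lemma}

\begin{corollary}\label{cor:two}
The model $\cL_2$ can be tested in one round, with public coins, using $O(k^2/(\gamma^4\eps^2))$ users.
\end{corollary}
\begin{proof}
Since $\norm X_1\le k\norm X_F$, Lemma~\ref{lem:two} shows that a $\gamma$-far $p$ has $\tail_2(p)\ge c\gamma^2/k$. Apply Lemma~\ref{lem:rank}.
\end{proof}

\section{Locally Private Latent Class Testing in $T$ Rounds}

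Set
\begin{equation}\label{eq:parameters}
K=2k,\quad R=2r,\quad m=C_0R,\quad M=Tm,\quad
\theta=\frac{\gamma}{400M^3},\quad
\tau=\frac{\theta^{2T}}{12K^{1/(2T)}} .
\end{equation}
The main component of our test is a learner that tolerates a small deviation from rank $r$.

\begin{theorem}\label{thm:learn}
There is a $T$-round $\eps$-LDP protocol with $(2rT/\gamma)^{O(T)}k^{2+1/T}\log k/\eps^2$ users, each speaking once, with the following guarantee. If $\tail_r(p)\le\tau/K$, then with probability at least $0.9$ its output is within $\gamma$ of $p$ in $\norm\cdot_1$.
\end{theorem}

Replacing the output by a nearest distribution gives total variation error at most $\gamma$. The test follows directly.

\begin{theorem}\label{thm:upper}
Every class $\cC$ of distributions on $[k]\times[k]$ of rank at most $r$ can be tested in $T$ rounds with $(2rT/\gamma)^{O(T)}k^{2+1/T}\log k/\eps^2$ users, each speaking once.
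\end{theorem}
\begin{proof}
Run the learner. During its first round, run Lemma~\ref{lem:rank} with $\delta=\tau/K$ on separate users. Accept if the rank test accepts and the learner's output is within $\gamma$ of $\cC$ in $\norm\cdot_1$.

If $p\in\cC$, both conditions hold with probability at least $0.87$. Suppose $p$ is $\gamma$-far, so that its $\norm\cdot_1$ distance from $\cC$ exceeds $2\gamma$. If $\tail_r(p)\ge\delta$, the first condition fails with probability $0.97$. Otherwise Theorem~\ref{thm:learn} applies, and the second fails with probability $0.9$.
\end{proof}

\subsection{The mechanism}

It is convenient to make the table symmetric. Each user replaces $(x,y)$ by $(x,k+y)$ or $(k+y,x)$ with equal probability. The new table is
\[
\frac12\begin{pmatrix}0&p\\p^\top&0\end{pmatrix},
\]
and its $\tail_R$ is at most $\tail_r(p)$. It suffices to estimate this table within $\gamma/2$ and double its upper right block.

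For the rest of this section, $p$ denotes this symmetric $K\times K$ table. Let $U$ and $E$ be as in Lemma~\ref{lem:sketch} for $X=p$. Our assumption gives $\norm E_F\le\tau/K$.

\begin{algorithm}[ht]
\caption{Locally private subspace iteration}\label{alg:main}
\begin{algorithmic}[1]
\State Give each query $n_0=\lceil CM^5K^2\log K/(\tau^2\eps^2)\rceil$ new users.
\State Draw a public $K\times m$ sign matrix $G$, and set $\cF_1=\col(G)$.
\State During round $1$, make a table query $\tilde p$ and the vector query $\tilde p_1$ for $f=\one$. Set $a(x)=\max(\tilde p_1(x),0)+2/K$ and $D=\operatorname{diag}(a)$.
\For{rounds $t=1,\dots,T$}
\State Choose an Auerbach basis of $(\cF_t,\norm\cdot_\infty)$ and make a vector query for each element.
\State Let $A_t\colon\cF_t\to\RR^K$ be the linear map sending each basis element to its answer.
\State Set $\cF_{t+1}=\col(G)+D^{-1}A_t\cF_t$.
\EndFor
\State Let $Q$ be the projection \eqref{eq:auerbach} onto $\cY=A_T\cF_T$. \Return $\hat p=Q\tilde pQ^\top$.
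\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main} we have $\dim\cF_t\le tm\le M$ for $t\le T$. There are therefore at most $M^2+2$ queries, and \eqref{eq:parameters} gives the number of users stated in Theorem~\ref{thm:learn}.

\subsection{Analysis}

\begin{lemma}\label{lem:good}
With probability at least $0.95$, the following all hold:
\begin{enumerate}
\item[(a)] $G$ satisfies Lemma~\ref{lem:sketch}(ii) for $X=p$;
\item[(b)] $a\ge p_1$ coordinatewise, and $\sum_xa(x)\le4$;
\item[(c)] for all $t\le T$ and $f\in\cF_t$, the error $\xi=A_tf-pf$ satisfies
\[
\norm\xi_\infty\le\frac\tau K\norm f_\infty,\qquad
\norm{U^\top D^{-1}\xi}_2\le\tau\norm f_\infty,\qquad
\norm{ED^{-1}\xi}_2\le\tau\norm E_F\norm f_\infty .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) holds when $\norm{\tilde p_1-p_1}_\infty\le1/K$, which has probability $0.99$ by Fact~\ref{fact:noise}.

The coefficients of $f$ in the Auerbach basis are at most $\norm f_\infty$ in absolute value. For (c), it therefore suffices to treat basis elements, with $\tau/M$ in place of $\tau$. Fact~\ref{fact:noise} applies to the error of such a query conditionally on $D$, $G$, and the earlier rounds, since its users are new. As $\norm{D^{-1}}_{\rm op}\le K$,
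\[
\EE\norm{U^\top D^{-1}\xi}_2^2\le\sigma^2K^2R,\qquad
\EE\norm{ED^{-1}\xi}_2^2\le\sigma^2K^2\norm E_F^2 .
\]
Use Markov's inequality for these two quantities, the tail bound for $\norm\xi_\infty$, and a union bound over at most $M^2$ queries. The total failure probability is at most $0.01$ when the constant in $n_0$ is large.
\end{proof}

Assume these events from now on, and put $P=D^{-1}p$. Let $L^q(a)$ denote $\RR^K$ with the norm $(\sum_xa(x)|f(x)|^q)^{1/q}$. Since $p$ is symmetric and nonnegative and $a\ge p_1$, the operator $P$ is self-adjoint on $L^2(a)$ and is a contraction on both $\ell_\infty$ and $L^1(a)$.

We first show that $\cY$ nearly contains the result of $T$ noiseless iterations started from \emph{any} bounded vector.

\begin{lemma}\label{lem:track}
For every $g\in\RR^K$, the vector $DP^Tg$ is within $\theta^{2T}\norm g_\infty$ of $\cY$ in $\ell_1$.
\end{lemma}
\begin{proof}
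Assume $\norm g_\infty=1$ and put $g_t=P^{t-1}g$, so that $\norm{g_t}_\infty\le1$. Define $b_1=2\sqrt K$ and $b_{t+1}=1+6\tau b_t$. We construct $f_t\in\cF_t$ with
\begin{equation}\label{eq:invariant}
\norm{f_t}_\infty\le b_t,\qquad\norm{p(f_t-g_t)}_2\le\tau b_t/K .
\end{equation}
For $t=1$, take $f_1=g^\sharp$. Lemma~\ref{lem:sketch}(ii) gives \eqref{eq:invariant}, because $\norm g_2\le\sqrt K$ and $\norm E_F\le\tau/K$.

Given $f_t$, let $\xi=A_tf_t-pf_t$ and write
\[
D^{-1}A_tf_t=g_{t+1}+h,\qquad h=D^{-1}p(f_t-g_t)+D^{-1}\xi .
\]
The first term of $h$ has Euclidean norm at most $\tau b_t$. Lemma~\ref{lem:good}(c) controls the second. Hence
\[
\norm h_\infty\le2\tau b_t,\qquad\norm{U^\top h}_2\le2\tau b_t,\qquad\norm{Eh}_2\le2\tau b_t\norm E_F .
\]
Set $f_{t+1}=D^{-1}A_tf_t-h^\sharp\in\cF_{t+1}$. Then $f_{t+1}-g_{t+1}=h-h^\sharp$. Lemma~\ref{lem:sketch}(ii) gives $\norm{f_{t+1}}_\infty\le1+6\tau b_t$ and
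\[
\norm{p(f_{t+1}-g_{t+1})}_2\le4\tau b_t\norm E_F\le\tau b_{t+1}/K ,
\]
which completes the induction.

As $6\tau\le1/2$, we have $b_T\le2+2(6\tau)^{T-1}\sqrt K$. Finally $pg_T=DP^Tg$, and by \eqref{eq:invariant}, Lemma~\ref{lem:good}(c), and \eqref{eq:parameters},
\[
\norm{A_Tf_T-pg_T}_1\le2\tau b_T\le4\tau+(6\tau)^T\sqrt K\le\theta^{2T}.\qedhere
\]
\end{proof}

Next we pass from $T$ applications of $P$ to a single one. No spectral gap is needed.

\begin{lemma}\label{lem:range}
For every $w$ with $\norm w_\infty\le1$, the vector $pw$ is within $9\theta$ of $\cY$ in $\ell_1$.
\end{lemma}
\begin{proof}
Expand $w$ in an orthonormal eigenbasis of $P$ in $L^2(a)$. Form $\tilde w$ by multiplying each component with eigenvalue $s$ by $s^{-(T-1)}$ if $|s|\ge\theta$, and by zero otherwise. Since $\norm w_{L^2(a)}\le2$ and $\sum_x a(x)\le4$,
\[
\norm{\tilde w}_{L^2(a)}\le2\theta^{-(T-1)},\qquad
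\norm{Pw-P^T\tilde w}_{L^1(a)}\le2\norm{Pw-P^T\tilde w}_{L^2(a)}\le4\theta .
\]
Let $g$ be $\tilde w$ with all entries of absolute value above $\theta^{-(2T-1)}$ set to zero. Then
\[
\norm{\tilde w-g}_{L^1(a)}\le\theta^{2T-1}\norm{\tilde w}_{L^2(a)}^2\le4\theta .
\]
Because $P$ contracts $L^1(a)$, we get $\norm{pw-DP^Tg}_1=\norm{Pw-P^Tg}_{L^1(a)}\le8\theta$. By Lemma~\ref{lem:track}, $DP^Tg$ is within $\theta$ of $\cY$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
The map $I-Q$ vanishes on $\cY$ and has norm at most $1+M$ on $\ell_1$. Lemma~\ref{lem:range} thus gives $\norm{(I-Q)p}_{\infty\to1}\le9\theta(1+M)$. By symmetry of $p$,
\[
p-QpQ^\top=(I-Q)p+Q\big((I-Q)p\big)^\top,
\]
so $\norm{p-QpQ^\top}_{\infty\to1}\le9\theta(1+M)^2$. The matrix $p-E-QpQ^\top$ has rank at most $R+M\le2M$, and $\norm E_1\le K\norm E_F\le\tau$. By \eqref{eq:cut},
\[
\norm{p-QpQ^\top}_1\le\tau+2M\big(9\theta(1+M)^2+\tau\big)\le75M^3\theta .
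\]
The estimate $\tilde p$ is independent of $Q$ and of the events in Lemma~\ref{lem:good}. Each $v_l^\top(\tilde p-p)v_{l'}$ therefore has conditional mean zero and variance at most $\sigma^2K^2\le\tau^2$. It follows that $\norm{Q(\tilde p-p)Q^\top}_1\le100M^2\tau$ with probability $0.99$. Altogether, $\norm{\hat p-p}_1\le200M^3\theta=\gamma/2$ with probability at least $0.9$.
\end{proof}

\section{Proofs of Optimality: Lower Bounds for Latent Class Models}

\begin{theorem}\label{thm:lower}
For every $r\ge3$ there are $c_r,C_r,\gamma_0,k_0>0$, depending only on $r$, such that the following holds. For all $k\ge k_0$, $\gamma\le\gamma_0$, $\eps\in(0,1]$, and $T\ge1$, a $T$-round $\eps$-LDP test of $\cL_r$ needs
\[
n\ge c_r\,\frac{k^2}{\eps^2}\Big(\frac{k^{1-C_r\sqrt\gamma}}{\log k}\Big)^{1/T}
\]
users.
\end{theorem}

Our priors do not depend on the protocol, and our divergence bounds hold for every value of the public coins. We therefore fix the coins. We write sums over messages; for general message spaces they are integrals of densities. We also assume that $k$ is divisible by a given constant. This loses nothing, since we can restrict to a subtable, and our distance bounds hold against matrices of any total mass.

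\subsection{Likelihood ratios of private protocols}

Let $Z^t$ be the transcript of the first $t$ rounds, and let $\mathsf P_p^t$ be its law under $p$. Given the samples $v_1,\dots,v_n$, the probability of a transcript factors as $\prod_jf_j(v_j)$. Privacy implies that the values of each $f_j$ are within a factor $e^\eps$ of one another. Put $F_j^t=f_j/\ip{f_j}{\unif}-1$, where $\unif$ is the uniform table. Then
\begin{equation}\label{eq:factor}
\frac{d\mathsf P^t_p}{d\mathsf P^t_\unif}=\prod_{j=1}^n\big(1+\ip{F_j^t}{p}\big),\qquad
|F_j^t|\le2\eps,\qquad 1+F_j^t\ge1/e ,
\end{equation}
with the inequalities holding entrywise.

This already gives a bound for any number of rounds. The argument adapts the usual one for uniformity testing \cite{Paninski,ACFT,BB}.

\begin{theorem}\label{thm:basic}
For every $r\ge1$, $\gamma\le\gamma_0(r)$, $k\ge k_0(r)$, and $\eps\in(0,1]$, an $\eps$-LDP test of $\cL_r$ needs $c_rk^2/(\gamma^2\eps^2)$ users, with any number of rounds.
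\end{theorem}
\begin{proof}
Let $\rho=C_r\gamma\le1$. For independent signs $\omega_{xy}$, put
\[
p_\omega(x,2y-1)=(1+\rho\omega_{xy})/k^2,\qquad p_\omega(x,2y)=(1-\rho\omega_{xy})/k^2 .
\]
Cut the odd columns into disjoint $(r+2)\times(r+2)$ squares. With probability $0.99$, at least $c_rk^2$ of them satisfy $k^2p_\omega=(1-\rho)\one\one^\top+2\rho I$. If $q$ has rank at most $r$, then $k^2q-(1-\rho)\one\one^\top$ is singular on each square. On each of these squares, $k^2(p_\omega-q)$ therefore has spectral norm, and hence $\norm\cdot_1$ norm, at least $2\rho$. So $p_\omega$ is $\gamma$-far from $\cL_r$ if $C_r$ is large.

Let $F_j$ be the factor of user $j$ in the full transcript. Under $\unif$, the variable $1+\ip{F_j}{p_\omega}$ has mean one, since it is the likelihood ratio for changing only that user's distribution. Using $-\log(1+x)\le-x+2x^2$ for $x\ge1/e-1$, and $\ip{F_j}{\unif}=0$, we obtain
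\[
\EE_\omega\KL(\mathsf P_\unif\|\mathsf P_{p_\omega})\le2\sum_j\EE_{\unif}\EE_\omega\ip{F_j}{p_\omega}^2\le16n\eps^2\rho^2/k^2 .
\]
Since $\unif\in\cL_r$, Pinsker's inequality shows that the left side is bounded below by a constant.
\end{proof}

To separate the rounds, fix $Z^{t-1}$. Let $\pi_j$ be the law of user $j$'s next message under $\unif$, and let $F_{j,z}$ be the value of $F_j^t$ when that message is $z$. Define the \emph{energy} of round $t$ in the direction $\Gamma$ by
\begin{equation}\label{eq:energy}
\cE_t(\Gamma)=e^4\sum_{j=1}^n\sum_z\pi_j(z)\,|\ip{F_{j,z}}{\Gamma}|^2=4e^4n\eps^2\,\EE_V|\ip V\Gamma|^2 .
\end{equation}
Here $V=F_{j,z}/(2\eps)$ for uniform $j$ and $z\sim\pi_j$. Its entries lie in $[-1,1]$, and its law is determined by $Z^{t-1}$.

\begin{lemma}\label{lem:energy}
Let $p$ be a distribution, and let $\Gamma$ be a real matrix whose entries sum to zero.
\begin{enumerate}
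\item[(i)] If $p-\Gamma$ is a distribution, then $\KL(\mathsf P_p^t\|\mathsf P^t_{p-\Gamma})\le\sum_{s\le t}\EE_p\,\cE_s(\Gamma)$.
\item[(ii)] Suppose $p\pm\Gamma$ are distributions, and $2\le\varrho\le1/(12\norm\Gamma_1)$. Stop the protocol between rounds, by a fixed rule depending on the transcript so far, which ensures that $\sum_t\cE_t(\Gamma)\le\varrho^{-2}$ over the executed rounds. Let $\nu_0,\nu_1$ be laws on $[-1,1]$ with the same first $L$ moments. Then the laws of the stopped transcript under $p+\zeta\Gamma$, for $\zeta\sim\nu_0$ and for $\zeta\sim\nu_1$, are within $4\varrho^{-L-1}$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $Z^{t-1}$, the messages of round $t$ are independent. Fix a user, and write $F$ for her current factor and $F_z$ for her next one. Then $\sum_z\pi(z)F_z=F$, and under $p$ her message has law $\pi(z)(1+\ip{F_z}p)/(1+\ip Fp)$. Replacing $p$ by $p+\Gamma'$, for a possibly complex $\Gamma'$ with sum zero, multiplies this expression by
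\[
\ell(z)=\frac{1+d_z}{1+d},\qquad d_z=\frac{\ip{F_z}{\Gamma'}}{1+\ip{F_z}p},\qquad d=\frac{\ip F{\Gamma'}}{1+\ip Fp}=\EE_p\,d_z .
\]
We have $|1+d|\ge1/e$ if $p+\Gamma'$ is a distribution, by privacy. The same holds if $\norm{\Gamma'}_1\le1/12$, by \eqref{eq:factor}. In either case $\EE_p\ell=1$, and
\begin{equation}\label{eq:chisq}
\EE_p|\ell-1|^2\le e^2\,\EE_p|d_z|^2\le e^4\sum_z\pi(z)|\ip{F_z}{\Gamma'}|^2 .
\end{equation}
Part (i) follows from the chain rule, the bound $\KL\le\chi^2$, and \eqref{eq:chisq} with base point $p-\Gamma$.

For (ii), let $\Lambda(\zeta)$ be the likelihood ratio of $p+\zeta\Gamma$ to $p$ on the stopped transcript. By \eqref{eq:factor} it is a polynomial, say $\sum_i\Lambda_i\zeta^i$. Let $\zeta$ be complex with $|\zeta|=\varrho$. By \eqref{eq:chisq}, executing round $t$ multiplies the squared modulus of the running ratio by at most $\exp(\varrho^2\cE_t(\Gamma))$ in conditional expectation. Dividing by these factors gives a supermartingale, so the stopping rule yields $\EE_p|\Lambda(\zeta)|^2\le e$.

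Averaging over the circle gives $\sum_i\varrho^{2i}\EE_p\Lambda_i^2\le e$, and hence $\EE_p|\Lambda_i|\le2\varrho^{-i}$. The terms with $i\le L$ cancel between the two mixtures, and the remaining moments differ by at most $2$. The total variation distance is thus at most $\sum_{i>L}\EE_p|\Lambda_i|\le4\varrho^{-L-1}$.
\end{proof}

\subsection{The hard instances}

\begin{lemma}\label{lem:moments}
For every integer $L\ge1$ there are finitely supported laws $\nu_0$ on $[0,1]$ and $\nu_1$ on $[-1,1]$ with the same first $L$ moments, such that $\nu_1(\{-1/L^2\})\ge1/20$.
\end{lemma}
\begin{proof}
Lagrange interpolation gives $f(-1/L^2)=\sum_{j=0}^L\ell_jf(j^2/L^2)$ for all polynomials of degree at most $L$. Here $\ell_0=\prod_{i=1}^L(1+i^{-2})<\sinh(\pi)/\pi<4$, and for $j\ge1$,
\[
|\ell_j|=\prod_{i\ne j}\frac{1+i^2}{|j^2-i^2|}=\frac{2\ell_0}{1+j^2}\cdot\frac{(L!)^2}{(L-j)!\,(L+j)!}\le\frac8{1+j^2}.
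\]
So $\sum_j|\ell_j|\le20$. The positive and negative parts of $\delta_{-1/L^2}-\sum_j\ell_j\delta_{j^2/L^2}$ have equal mass, which is at most $20$. Normalize them to obtain $\nu_1$ and $\nu_0$, respectively.
\end{proof}

Fix $r\ge3$ and $L\ge1$, and let $\mu\in[0,1]$ be the common mean of $\nu_0$ and $\nu_1$. Define probability vectors on $[r+1]$, padded with zeros, by
\[
\mathsf A=\tfrac12(1,1,0,0),\qquad\mathsf C=\tfrac12(0,0,1,1),\qquad
\mathsf D(\zeta)=\tfrac14(1-\zeta,1+\zeta,1+\zeta,1-\zeta).
\]
Under hypothesis $b\in\{0,1\}$, we draw a table as follows.

\emph{Rows.} Each row $x$ independently receives a profile $u_x$, chosen uniformly among the $r+2$ options
\[
\mathsf A,\quad\mathsf C,\quad\mathsf D(1),\quad\mathsf D(1-\mu),\quad\mathsf D(\zeta)\text{ with }\zeta\sim\nu_b,\quad e_5,\dots,e_{r+1}.
\]

\emph{Columns.} Let $(n_1,\dots,n_{r+1})=(3,7,7,3,4,\dots,4)$, whose sum is $B=4(r+2)$. Split the columns into blocks of size $B$. Independently in each block, assign types $w_y\in[r+1]$ uniformly at random, subject to type $j$ occurring exactly $n_j$ times.

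\emph{Table.} Put
\[
p(x,y)=\frac{\kappa(u_x,w_y)}{k^2},\qquad\kappa(u,j)=\frac{B\,u(j)}{n_j}\in[0,B].
\]
Under either hypothesis, $\EE u_x(j)=n_j/B$. Thus $\kappa$ has mean one over its first argument when the second is fixed. For each fixed profile, $\kappa$ averages to exactly one over every block, and so has mean one over $w_y$. In particular, $p$ is a distribution.

We need one geometric fact, proved in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:rigid}
Let $0<s\le1$. Every sum of $r$ nonnegative matrices of rank at most one differs, in some entry, by at least $c_rs$ from the matrix with rows $\mathsf A,\mathsf D(1),\mathsf C,\mathsf D(-s),e_5,\dots,e_{r+1}$.
\end{lemma}

\begin{lemma}\label{lem:far}
Under hypothesis $0$, we always have $p\in\cL_r$. Under hypothesis $1$, for $k\ge k_0(r)$, the table is $(c_r/L^2)$-far from $\cL_r$ with probability at least $0.99$.
\end{lemma}
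\begin{proof}
For $\zeta\in[0,1]$ we have $\mathsf D(\zeta)=\zeta\mathsf D(1)+(1-\zeta)(\mathsf A+\mathsf C)/2$. Under hypothesis $0$, all profiles are therefore mixtures of $r$ fixed ones.

Under hypothesis $1$, with probability $0.99$, each of the $r+1$ profiles in Lemma~\ref{lem:rigid}, with $s=1/L^2$, occurs in at least $k/(40(r+2))$ rows. Given $q\in\cL_r$, merge its columns by type and multiply by $k$. The resulting rows $\bar q_x$ satisfy $\sum_x\norm{\bar q_x-u_x}_1\le k\norm{p-q}_1$. For each of the $r+1$ profiles, choose a row with error at most $40(r+2)\norm{p-q}_1$. These rows form a sum of $r$ nonnegative matrices of rank at most one, so Lemma~\ref{lem:rigid} applies.
\end{proof}

\subsection{Growth of information}

Under either fixed hypothesis, define
\[
J_t=\max\{I(u;Z^t\mid w),\,I(w;Z^t\mid u)\},\qquad\lambda=\frac{16e^4B^4n\eps^2}{k^2}.
\]
Let $\Psi_x$ be the change in $p$ when $u_x$ moves from $\mathsf D(0)$ to $\mathsf D(1)$. This matrix depends only on $w$ and is supported on row $x$. Its entries sum to zero, and $\norm{\Psi_x}_1=1/k$.

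\begin{lemma}\label{lem:growth}
Under either hypothesis, $1+J_t\le(1+\lambda)^t$ for all $t\le T$, and
\[
\EE\sum_{t=1}^T\max_x\cE_t(\Psi_x)\le\frac{(1+\lambda)^T\log(2k)}k .
\]
\end{lemma}
\begin{proof}
Let $\Gamma_x$ be the restriction of $p-\unif$ to row $x$. Fix $u$ and a matrix $V$ with entries in $[-1,1]$. Over the choice of $w$, the variable $\ip V{\Gamma_x}$ is a sum of at most $k$ independent centered terms, one per block, each bounded by $B^2/k^2$. It is thus subgaussian with variance proxy $B^4/k^3$, and
\[
\EE_w\exp\big(k^3\ip V{\Gamma_x}^2/(4B^4)\big)\le2 .
\]
By \eqref{eq:energy} and Jensen's inequality, for every fixed $u$ and fixed transcript $Z^{t-1}$,
\begin{equation}\label{eq:mgf}
\EE_w\exp\big(k\,\cE_t(\Gamma_x)/\lambda\big)\le2 ,
\end{equation}
where $w$ is drawn from its prior. Apply the Donsker--Varadhan inequality to the joint law of $w$ and $(u,Z^{t-1})$, relative to the product of their marginals. Since $u$ and $w$ are independent, it gives
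\begin{equation}\label{eq:dv}
\EE\,\cE_t(\Gamma_x)\le\frac\lambda k\big(I(w;Z^{t-1}\mid u)+\log2\big)\le\frac\lambda k(1+J_{t-1}).
\end{equation}
The table $p-\Gamma_x$ is a distribution that does not depend on $u_x$. By independence of the profiles, Lemma~\ref{lem:energy}(i), and \eqref{eq:dv},
\[
I(u;Z^t\mid w)\le\sum_xI(u_x;Z^t\mid u_{-x},w)\le\sum_x\EE\KL(\mathsf P^t_p\|\mathsf P^t_{p-\Gamma_x})\le\lambda\sum_{s=0}^{t-1}(1+J_s).
\]

For $I(w;Z^t\mid u)$, let $\Gamma$ instead be the restriction of $p-\unif$ to one block of columns. Then $p-\Gamma$ is a distribution that does not depend on the types in that block. For fixed $w$ and $V$, the variable $\ip V\Gamma$ is a sum of $k$ independent centered terms, one per row, each bounded by $B^2/k^2$. There are at most $k$ blocks, and they are independent, so the same argument gives the same bound.

Therefore $J_t\le\lambda\sum_{s<t}(1+J_s)$. As $J_0=0$, induction gives $1+J_t\le(1+\lambda)^t$.

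Finally, \eqref{eq:mgf} holds for $\Psi_x$ by the same proof. With $\max_x\cE_t(\Psi_x)$ in the exponent, it holds with $2k$ on the right. The Donsker--Varadhan inequality now gives
\[
\EE\max_x\cE_t(\Psi_x)\le\frac\lambda k\big(J_{t-1}+\log(2k)\big)\le\frac{\lambda(1+\lambda)^{t-1}\log(2k)}k .
\]
Summing over $t$ finishes the proof.
\end{proof}

\subsection{Lower bounds for testing and learning}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $L=\lfloor c_r/\sqrt\gamma\rfloor$, with $c_r$ small enough that Lemma~\ref{lem:far} gives $\gamma$-far tables. Choose $\gamma_0$ so that $L\ge2$. A correct test forces the transcript laws under the two hypotheses to be at total variation distance at least $0.32$, on average over the public coins.

Put $\varrho=2(100k)^{1/(L+1)}$, which lies in $[2,k/12]$ for large $k$. Given $w$, stop the protocol just before the first round $t$ for which
\[
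\sum_{s\le t}\max_x\cE_s(\Psi_x)>\varrho^{-2}.
\]
This rule depends only on $w$ and on the transcript so far. In particular, it does not depend on the row profiles. By Lemma~\ref{lem:growth} and Markov's inequality, it interrupts the protocol with probability at most $\varrho^2(1+\lambda)^T\log(2k)/k$ under either hypothesis.

Now compare the stopped transcripts for fixed $w$, switching the rows from hypothesis $0$ to hypothesis $1$ one at a time. When switching row $x$, condition on all other rows. The two laws of $u_x$ differ only in the option $\mathsf D(\zeta)$. Under that option the table is $p^\circ+\zeta\Psi_x$, where $p^\circ$ has profile $\mathsf D(0)$ in row $x$. By Lemma~\ref{lem:energy}(ii), the switch costs at most $4\varrho^{-L-1}\le1/(100k)$ in total variation. Hence
\[
0.32\le0.01+\frac{2\varrho^2(1+\lambda)^T\log(2k)}k,\qquad\text{so}\qquad
(1+\lambda)^T\ge\frac{c\,k^{1-2/L}}{\log k}.
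\]
Theorem~\ref{thm:basic} gives $\lambda\ge c_r$, and so $1+\lambda\le C_r\lambda$. Taking $T$-th roots and using $2/L\le C_r\sqrt\gamma$ proves the theorem.
\end{proof}

\begin{theorem}\label{thm:learnlower}
Fix $r\ge3$, $T\ge1$, and $\gamma\le\gamma_0(r)$. For large $k$ and $\eps\in(0,1]$, a $T$-round $\eps$-LDP protocol that learns every member of $\cL_r$ to total variation error $\gamma$ needs $c_rk^{2+1/T}/\eps^2$ users.
\end{theorem}
\begin{proof}
Use hypothesis $0$ with $L=1$. The profile $\mathsf A$ puts mass $1$ on the types $\{1,2\}$, while all other profiles put at most $1/2$ there. Given $w$, an estimate with error $\gamma$ therefore identifies the set $\{x:u_x=\mathsf A\}$ with at most $8\gamma k$ mistakes.

A guess independent of $u$ does this with probability at most
\[
e^{kh(8\gamma)}\Big(1-\frac1{r+2}\Big)^k\le e^{-c_rk},
\]
where $h$ is the binary entropy and $\gamma_0$ is small. The learner does it with probability $2/3$. By data processing, $I(u;Z^T\mid w)\ge\frac23c_rk-\log2$, on average over the public coins. Lemma~\ref{lem:growth} then gives $(1+\lambda)^T\ge c_rk$, which proves the claim for large $k$.
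\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

Let $S=GG^\top/m$ and $t=\norm E_F=\tail_R(X)$. We claim that, for large $C_0$, the following hold with probability $0.99$:
\begin{gather*}
\norm{U^\top SU-I}_{\rm op}\le\frac1{10},\qquad\norm{ESU}_F\le\frac t{10},\\
\norm{E(S-I)E^\top}_F\le\frac{t^2}{10\sqrt R},\qquad|\tr E(S-I)E^\top|\le\frac{t^2}{10}.
\end{gather*}
The empirical covariance of $m$ independent isotropic vectors in $\RR^R$ with subgaussian norm $O(1)$ is within $O(\sqrt{R/m})$ of $I$ in spectral norm, with any fixed probability, when $m\ge R$ \cite[Theorem~4.6.1]{Vershynin}. Applied to the columns of $U^\top G$, this gives the first bound. For fixed vectors $x,y$, a direct expansion gives $\EE(x^\top(S-I)y)^2\le2\norm x_2^2\norm y_2^2/m$. Since $EU=0$, the other three quantities have second moments at most $2Rt^2/m$, $2t^4/m$, and $2t^4/m$. Markov's inequality proves the claim.

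For (i), let $\Pi$ be the orthogonal projection onto the complement of any subspace of dimension at most $R$. Put $\alpha=\norm{\Pi XU}_F$ and $\beta=\norm{\Pi E}_F$. Then $\alpha^2+\beta^2=\norm{\Pi X}_F^2\ge t^2$. Expanding $X=XUU^\top+E$ gives
\[
\frac1m\norm{\Pi XG}_F^2=\tr(\Pi XSX^\top)\ge0.9\alpha^2-0.2\alpha t+\beta^2-0.2t^2\ge0.8\alpha^2+\beta^2-0.3t^2\ge\frac{t^2}2 .
\]
Minimizing over $\Pi$ proves (i).

For (ii), let $z=(U^\top SU)^{-1}U^\top h$ and $h^\sharp=SUz\in\col(G)$. Then $\norm z_2\le\frac{10}9\norm{U^\top h}_2$. The rows of $G$ have norm $\sqrt m$, so
\[
\norm{h^\sharp}_\infty\le\norm{G^\top Uz}_2/\sqrt m=(z^\top U^\top SUz)^{1/2}\le2\norm{U^\top h}_2 .
\]
Also $U^\top h^\sharp=U^\top h$, so $X(h-h^\sharp)=Eh-ESUz$. This gives the second inequality.\qed

\section{Proofs of Lemmas~\ref{lem:two} and~\ref{lem:rigid}}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
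We may assume that $\eta$ is below a small constant. Let $q$ be the given matrix of rank at most two. The matrix
\[
q-\frac{(q\one)(\one^\top q)}{\one^\top q\one}
\]
has rank at most one, because its columns lie in $\col(q)\cap\one^\perp$, a proper subspace of $\col(q)$. The subtracted term is within $O(\eta)$ of $p_1p_2^\top$. After restricting to the supports of the marginals, we obtain functions $s,t$ with
\[
\sum_{x,y}\big|p(x,y)-p_1(x)p_2(y)(1+s(x)t(y))\big|\le\eta'=O(\eta).
\]
Regard $s$ and $t$ as independent random variables under $p_1\otimes p_2$. If either vanishes identically, we are done. Otherwise $\EE|s|\,\EE|t|\le2+\eta'$, and after rescaling we may assume $\EE|s|,\EE|t|\le2$.

Since $p\ge0$, we have $\EE(1+st)_-\le\eta'$. For every $b>0$, the pointwise inequality $(s-b)_+(-t-1/b)_+\le(1+st)_-$ gives
\[
\EE(s-b)_+\cdot\EE(-t-1/b)_+\le\eta' .
\]
The first factor vanishes for large $b$, and the second for small $b$. By continuity they are equal for some $b>0$, and then both are at most $\sqrt{\eta'}$. In the same way, there is $a>0$ for which $\EE(-s-a)_+$ and $\EE(t-1/a)_+$ are at most $\sqrt{\eta'}$.

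Clip $s$ to $[-a,b]$ and $t$ to $[-1/b,1/a]$, obtaining $s'$ and $t'$. Then $\EE|st-s't'|\le8\sqrt{\eta'}$, and
\[
1+s't'=\frac{(a+s')(1+bt')+(b-s')(1-at')}{a+b}.
\]
All four factors are nonnegative. So $p$ is within $O(\sqrt\eta)$ of a sum of two nonnegative matrices of rank at most one. Normalizing this sum at most doubles the distance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Suppose that $\sum_{z=1}^rq^z$ approximates the matrix within $\eta$ in every entry. We may assume that $\eta$ is small in terms of $r$. Implied constants below may depend on $r$.

For each $i\ge5$, some term has $q^z(i,i)\ge1/(2r)$. Its other entries in row $i$ and column $i$ are at most $\eta$. For $x,y\ne i$, it follows that
\[
q^z(x,y)=\frac{q^z(x,i)\,q^z(i,y)}{q^z(i,i)}\le2r\eta^2 .
\]
Different indices $i$ thus use different terms. After deleting these $r-3$ terms, three remain, and they approximate the upper left $4\times4$ block within $O(\eta)$. On this block, write them as $\alpha_z\beta_z^\top$, where $\alpha_z\ge0$ and $\beta_z$ is a probability vector on $[4]$. The row sums show that $\alpha_z\le2$. We name rows by their profiles and put $\mathsf B=\mathsf D(1)=\frac12(0,1,1,0)$.

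Some term, say the first, contributes at least $1/8$ to the entry $(\mathsf A,1)$. Then $\beta_1(1)\ge1/16$. Since $\mathsf B(1)=\mathsf C(1)=0$, we get $\alpha_1(\mathsf B),\alpha_1(\mathsf C)=O(\eta)$. A different term, say the third, must contribute at least $1/8$ to $(\mathsf C,4)$. By the same reasoning, $\alpha_3(\mathsf A),\alpha_3(\mathsf B)=O(\eta)$.

Only the second term is left to account for row $\mathsf B$, so $\beta_2=\mathsf B+O(\eta)$. Since $\mathsf A(3)=\mathsf C(2)=0$, this forces $\alpha_2(\mathsf A),\alpha_2(\mathsf C)=O(\eta)$. Hence $\beta_1=\mathsf A+O(\eta)$ and $\beta_3=\mathsf C+O(\eta)$.

The vector $\psi=(-1,1,1,-1)$ has nonnegative inner product with $\mathsf A$, $\mathsf B$, and $\mathsf C$. Therefore $\ip\psi{\beta_z}\ge-O(\eta)$ for all three terms. The last row of the block now gives
\[
-s=\ip\psi{\mathsf D(-s)}\ge-O(\eta),
\]
so $\eta\ge c_rs$.
\end{proof}

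\end{document}
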